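\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{xspace}
\usepackage{url}

\newcommand{\on}{\ensuremath{\operatorname{ON-CCM}}\xspace}
\newcommand{\ons}{\ensuremath{\operatorname{ON-CSM}}\xspace}
\newcommand{\onq}{\ensuremath{\operatorname{ON-QCM}}\xspace}
\newcommand{\ALG}{\mathsf{ALG}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sfe}{\mathsf{e}}
\newcommand{\Pois}{\operatorname{Pois}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ep}{\epsilon}
\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1}.}

\begin{document}

\title{Hardness of Two-Sided Capacitated Submodular Maximization under
Limited Adaptivity or Task Quotas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Hardness of Two-Sided Capacitated Submodular Maximization}
\institute{}
\maketitle

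\begin{abstract}
We prove unconditional hardness results for assigning online workers, drawn
i.i.d.\ from a known distribution, to capacitated tasks with coverage or
monotone submodular utilities. Xu (WINE 2023) gave non-adaptive algorithms with
competitive ratios $(19-67/\sfe^3)/27\sim0.580$ and $0.436$ for these two cases.
The best previous upper bound was $1-1/\sfe\sim0.632$, even for non-adaptive
algorithms. We obtain three bounds below $1-1/\sfe$, all against the clairvoyant
optimum rather than an LP relaxation. (1)~The best ratio of a non-adaptive
algorithm is exactly $(19-67/\sfe^3)/27$ in both cases. The upper bound holds
even if workers are routed using $o(n)$ bits of memory, where $n$ is the number
of tasks. (2)~An algorithm that plans its routing $R$ times cannot reach
$1-1/\sfe$ when tasks have capacity $b\ge16^{4^R}$. (3)~If task capacities are
generalized to partition matroids, then no online algorithm is
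$0.594$-competitive, even for coverage utilities and unit-capacity workers. The
optimal ratio of unrestricted algorithms under plain capacities remains open.
\end{abstract}

\section{Introduction}
A gig platform has to build teams for its tasks out of workers who show up one
at a time. A team is usually worth less than the sum of its members, since their
skills overlap, and both sides of the market have limited capacity.
Xu~\cite{xu} modeled this by giving each task a monotone submodular utility and
each task and worker a capacity. For coverage utilities, Xu showed that sampling
from a linear program (LP) earns a fraction $(19-67/\sfe^3)/27\sim0.580$ of the
optimum. Without task capacities the optimal fraction is
$1-1/\sfe$~\cite{kpv,uw,xu}. The paper~\cite{xu} ends by asking whether hardness
results can close the gap, and whether capacities can be replaced by matroids.
We study how much room for improvement there is in each direction. The following
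two situations motivate our questions.

\xhdr{Dispatching without live task data}
The algorithms in~\cite{xu} decide where to send a worker without looking at the
state of any task. The task then takes the worker or turns her away. Such a
dispatcher is easy to deploy, and in practice it might also keep a few summary
statistics or recompute its plan now and then. Could a better LP, a better
acceptance rule, or one of these light forms of adaptivity raise the guarantee
to $1-1/\sfe$?

\xhdr{Teams with quotas}
A review panel may admit one member per institution, and a field study one
volunteer per household. Rules of this kind form a partition matroid on each
task. Is $1-1/\sfe$ attainable under such rules if the platform is fully
adaptive and has unlimited computing power?

\medskip
We now state the models. The first two are from~\cite{xu}.

\xhdr{ONline Capacitated Coverage Maximization (\on)}
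A bipartite graph joins a set $I$ of tasks to a set $J$ of worker types, and
$\cN_i$ is the set of neighbors of task $i$. Each type covers a set of features,
and each task gives every feature a weight in $[0,1]$. The utility $g_i(S)$ of
$S\subseteq\cN_i$ is the total weight, for $i$, of the features covered by $S$.
There are $T$ rounds. In each round, independently, one worker arrives, and her
type is $j$ with probability $r_j/T$. She must at once be assigned to at most
$b_j$ neighboring tasks, and task $i$ can take at most $b_i$ workers overall. We
may assume $b_i\le T$. The instance is known in advance, and the objective is
the expected sum of the utilities.

\xhdr{ONline Capacitated Submodular Maximization (\ons)}
This is \on with each $g_i$ an arbitrary monotone submodular function on $\cN_i$
such that $g_i(\emptyset)=0$. A second worker of the same type adds nothing to a
task.

\xhdr{ONline Quota-constrained Coverage Maximization (\onq)}
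This is \on with each $\cN_i$ partitioned into $b_i$ groups. Task $i$ can take at
most one worker from each group.

\section{Preliminaries, Main Contributions, and Other Related Work}

\noindent\textbf{Competitive ratio} (CR).
For a given instance, $\ALG$ denotes the expected utility of an algorithm, and
$\OPT$ that of the \emph{clairvoyant optimum}, which sees all arrivals before
assigning any of them. The CR of the algorithm is the infimum of $\ALG/\OPT$
over instances. None of our upper bounds restricts running time.

\xhdr{Limited adaptivity}
For \on and \ons we separate routing from acceptance. A \emph{router} sends each
arriving worker of type $j$ to at most $b_j$ neighbors, and each task $i$ keeps
at most $b_i$ of the workers sent to it. In our upper bounds a task may choose
which ones to keep after round $T$, so every acceptance rule is covered. The
router has free access to the instance and to a random seed of any length.
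\begin{itemize}
\item An \emph{$m$-bit algorithm} has a router with a state in $\{0,1\}^m$. The
destinations of a worker and the next state are functions of the seed, the
round, her type and the current state.
\item An \emph{$R$-stage algorithm} splits the horizon into $R$ consecutive
stages. At the start of a stage it uses the seed and the entire history to fix
the length of the stage and a routing table for it. The table maps each round
and type to a set of destinations.
\end{itemize}
The cases $m=0$ and $R=1$ coincide, and we call these algorithms
\emph{non-adaptive}. Both online algorithms in~\cite{xu} are non-adaptive.

Let $\Pois(\mu)$ be a Poisson variable of mean $\mu$. For integers $b\ge1$ and
$\ell\ge0$, with $0^0=1$, define
\[
u_b(\ell)=1-(1-1/b)^{\min(\ell,b)},\qquad
\psi_b(\mu)=\E[u_b(\Pois(\mu))],\qquad \kappa_b=\psi_b(b).
\]
Then $\kappa_1=\lim_{b\to\infty}\kappa_b=1-1/\sfe$, and
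\[
\kappa_3=1-5\sfe^{-3}-\frac{8}{27}\Big(1-\frac{17}{2}\sfe^{-3}\Big)
=\frac{19-67\sfe^{-3}}{27}\sim0.580 .
\]
The next example shows why a gap against the LP does not answer our questions.

\begin{example}\label{ex:gap}
Take one task of capacity $3$, whose features are the points $z\in\{1,2,3\}^q$,
each of weight $3^{-q}$. For $1\le c\le q$ and $1\le a\le3$, a type of rate $1/q$
covers $\{z:z_c=a\}$. All other arrivals have no neighbor. A fractional solution
that accepts everybody has value $1$. As $T$ and $q$ grow, the task sees
$\Pois(3)$ workers with distinct values of $c$, so no algorithm earns more than
$\kappa_3+o(1)$. But neither does the clairvoyant optimum, and accepting the
first three workers has ratio $1-o(1)$.
\end{example}

\noindent\textbf{Connections to existing models}.
With unit task capacities, \on is edge-weighted online stochastic matching.
Manshadi, Oveis Gharan and Saberi~\cite{mgs} showed that non-adaptive algorithms
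cannot beat $1-1/\sfe$ there, and this is the non-adaptive bound quoted
in~\cite{xu}. With unit worker capacities and no task capacities, \on is online
coverage welfare maximization. Kapralov, Post and Vondr\'ak~\cite{kpv} showed
that $1-1/\sfe$ is attainable there, and optimal in polynomial time unless
$\mathrm{NP}=\mathrm{RP}$. Udwani and Wajc~\cite{uw} made this upper bound
unconditional. To our knowledge, $1-1/\sfe$ is the best published upper bound in
each of the three settings below.

\xhdr{Glossary of Notations} Table~\ref{tab} collects the recurring symbols.

\begin{table}[ht]
\centering
\caption{Recurring symbols.}\label{tab}
\begin{tabular}{ll}
\hline
$[n]$ & The set $\{1,\ldots,n\}$.\\
$n$, $b$, $T=bn$\quad & Number of tasks, task capacity and horizon in our instances.\\
$q$ & Number of colors.\\
$\lambda$ & Expected number of arrivals adjacent to one task.\\
$N_i$ & Load of task $i$, the number of workers sent to it.\\
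$u_b(\ell)$ & Utility of a task that is sent $\ell$ workers of distinct colors.\\
$\kappa_b$ & Expectation of $u_b(\Pois(b))$.\\
\hline
\end{tabular}
\end{table}

\noindent\textbf{Main Contributions}.
Our first result shows that the constant of~\cite{xu} is a barrier against the
clairvoyant optimum itself.

\begin{theorem}\label{thm:mem}
\textup{[Section~\ref{sec:mem}]}
For every integer $b\ge1$ and every $\gamma>0$ there is $\delta>0$ with the
following property. For all large $n$, there is an instance of \on with $n$ tasks
of capacity $b$ and unit-capacity workers on which every $m$-bit algorithm with
$m\le\delta n$ has $\ALG\le(\kappa_b+\gamma)\OPT$.
\end{theorem}

A short new analysis of Xu's algorithm for \ons (Appendix~\ref{app}) raises its
guarantee from $0.436$ to $\kappa_3$. The bound is therefore tight in both
models.

\begin{corollary}\label{cor}
For both \on and \ons, the best CR of a non-adaptive algorithm is exactly
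$\kappa_3=(19-67/\sfe^3)/27$. On instances where all tasks have capacity $b$, it
is exactly $\kappa_b$. The same holds for $o(|I|)$-bit algorithms.
\end{corollary}

\noindent\textbf{Remarks on Theorem~\ref{thm:mem}}.
(1)~No change of LP, time-dependent sampling rule, attenuation by the tasks or
free disposal can improve the ratio $0.580$ as long as the routing stays
non-adaptive. (2)~Linear memory is the true threshold on our instances. For
$b=3$, a router with $2n$ bits earns almost $19/27\sim0.704$ of the optimum on
them (Section~\ref{sec:pois}).

\medskip
Re-solving the LP a bounded number of times does not lead to $1-1/\sfe$ either.

\begin{theorem}\label{thm:stage}
\textup{[Section~\ref{sec:stage}]}
Let $R\ge1$ and $b\ge16^{4^R}$ be integers. There is an instance of \on with
tasks of capacity $b$ and unit-capacity workers on which every $R$-stage
algorithm has $\ALG\le(1-1/\sfe-1/b)\OPT$.
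\end{theorem}

Our last result places no restriction on the algorithm. Let $s^*\sim0.9012$ be
the positive root of $s^2=2\sfe^{-s}$, and let $\rho=1-\sfe^{-s^*}\sim0.5939$.

\begin{theorem}\label{thm:quota}
\textup{[Section~\ref{sec:quota}]}
No online algorithm for \onq has a CR larger than $\rho<0.594$, even when all
workers have unit capacity.
\end{theorem}

\noindent\textbf{Remarks on Theorems~\ref{thm:stage} and~\ref{thm:quota}}.
(1)~By Theorem~\ref{thm:stage}, reaching $1-1/\sfe$ at capacity $b$ takes
$\Omega(\log\log b)$ stages. (2)~Theorem~\ref{thm:quota} needs both coverage and
quotas. Coverage without task constraints admits $1-1/\sfe$~\cite{kpv}. Quotas
with additive utilities and unit-capacity workers give edge-weighted matching,
which admits more than $1-1/\sfe$~\cite{yan}. (3)~The bound $\rho$ is approached
as the number $b$ of groups grows, while $\kappa_b\to1-1/\sfe$. So for large
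rank, partition matroids are strictly harder than uniform matroids. (4)~Dickerson
et al.~\cite{dssx} maximize one monotone submodular function of the edges of an
online matching. Treating each group of each task as an offline vertex shows
that $\rho$ is an upper bound in their model too, when arrival rates may be
fractional. (5)~We do not show that $\rho$ is tight, and we prove no new bound
for unrestricted algorithms in \on.

\xhdr{Main Techniques}
All three theorems use one family of instances. Each task has its own copy of
Feige's partition system~\cite{feige}, with one partition per \emph{color}. The
number of colors is chosen so that complete color classes exist in hindsight,
while a worker who is selected online almost never meets another of her color.
This device is due to Udwani and Wajc~\cite{uw}, and Abdi et al.~\cite{abdi}
adapted it to a cardinality constraint. By itself it gives the bound
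$1-(1-1/b)^b$, which exceeds $1-1/\sfe$.

To get below $1-1/\sfe$, we place the copies on a sparse random graph with
exactly as many workers as places. The clairvoyant optimum can still give almost
every task a complete class, while the utility of an online algorithm depends
essentially on the loads alone. For Theorem~\ref{thm:mem} we condition on a few
snapshots of the memory and show that the loads are nearly Poisson. For
Theorem~\ref{thm:stage} we show that each stage leaves a fluctuation that the
next one must repair. For Theorem~\ref{thm:quota} we add rare, valuable workers
who fit in one place only. Ordinary workers are scarce, so the algorithm has to
start placing them early, and they then block the valuable ones.

\xhdr{Other Related Work}
Rare valuable arrivals are a standard source of hardness. They appear in the
$0.703$ bound of Huang, Shu and Yan~\cite{hsy} for edge-weighted matching and in
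the $\sqrt3-1$ bound of Correa, Saona and Ziliotto~\cite{csz} for the prophet
secretary problem. Alon, Gurel-Gurevich and Lubetzky~\cite{agl} and Benjamini
and Makarychev~\cite{bm} showed that small memory limits the power of choice in
load balancing. Their results concern collisions and the maximum load, whereas
we need the exact constant for a concave function of the loads. The shrinking
fluctuations behind Theorem~\ref{thm:stage} also drive the round lower bound of
Lenzen, Parter and Yogev~\cite{lpy} for parallel allocation. Esfandiari and
Hajiaghayi~\cite{eh} use a construction related to~\cite{uw} to show that
$1-1/\sfe$ is optimal for i.i.d.\ XOS buyers.

\section{A Family of Hard Instances}\label{sec:inst}
Fix an integer $b\ge1$ and $\ep\in(0,1/2)$. Set
\[
h=\big\lceil \ep^{-1}(2b^2/\ep)^b\big\rceil,\qquad \lambda=h^b,\qquad q=h^{b+1}.
\]
These numbers do not depend on $n$. For $n\ge\lambda$, the instance
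$\cI(b,\ep,n)$ has $n$ tasks of capacity $b$, unit-capacity workers, and $T=bn$
rounds.

\xhdr{Workers}
A type lists one \emph{label} for each task. A label is either $\bot$, meaning
that the worker is not adjacent to the task, or a pair $(c,a)\in[q]\times[b]$ of
a \emph{color} and a \emph{position}. The $n$ labels of an arriving worker are
independent. Each takes any given value $(c,a)$ with probability
\[
\pi_0=\frac{\lambda}{Tqb}=\frac{1}{hb^2n},
\]
and equals $\bot$ with the remaining probability $1-\lambda/T$.

\xhdr{Utilities}
The features are the pairs $(i,z)$ with $i\in[n]$ and $z\in[b]^q$. Feature
$(i,z)$ has weight $b^{-q}$ for task $i$ and weight $0$ for the other tasks. A
worker covers $(i,z)$ if and only if her label at $i$ is a pair $(c,a)$ with
$z_c=a$. Thus $g_i\le1$. A \emph{team} for $i$ is a set of $b$ workers whose
labels at $i$ are $(c,1),\ldots,(c,b)$ for some $c$. Two properties are
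immediate.
\begin{description}
\item[(C1)] The members of a team cover disjoint sets of weight $1/b$ each.
\item[(C2)] Any $\ell$ workers with distinct colors at $i$ cover weight
$1-(1-1/b)^\ell$.
\end{description}
Call task $i$ \emph{lucky} if two workers sent to it have the same color at $i$.

\begin{lemma}\label{lem:lucky}
For every online algorithm on $\cI(b,\ep,n)$, the expected number of lucky tasks
is at most $\ep n$.
\end{lemma}
\begin{proof}
Call round $t$ \emph{repeated} if its worker is sent to some task $i$ and a later
arrival has the same color at $i$. The task and the color are determined by the
seed and the first $t$ arrivals. Hence round $t$ is repeated with probability at
most $Tb\pi_0=1/h$. Every lucky task is the destination in some repeated round,
and a round has at most one destination. So the expected number of lucky tasks is
at most $T/h=bn/h\le\ep n$.\qed
\end{proof}

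\begin{lemma}\label{lem:teams}
Given all arrivals of $\cI(b,\ep,n)$, one can select pairwise disjoint teams for
a set of tasks whose expected size is at least $(1-2\ep)n$. In particular,
$\OPT\ge(1-2\ep)n$.
\end{lemma}
\begin{proof}
Process the tasks $i=1,\ldots,\lceil(1-\ep)n\rceil$ in order, and reveal the
labels at $i$ only when $i$ is processed. At that moment at least $b(n-i+1)$
arrivals are unused, and $n-i+1\ge d:=\lceil\ep n\rceil$. Before revealing the
labels, choose disjoint sets $W_1,\ldots,W_b$ of $d$ unused arrivals each. Let
$E_c$ be the event that, for every $a\in[b]$, some member of $W_a$ has label
$(c,a)$ at $i$. If some $E_c$ occurs, give task $i$ a corresponding team.

All probabilities below are conditional on the labels at earlier tasks. Since
$\ep/(hb^2)\le\pi_0d\le1$, we have $1-(1-\pi_0)^d\ge\pi_0d/2$. Therefore
\[
M:=\sum_{c\in[q]}\Pr[E_c]=q\big(1-(1-\pi_0)^d\big)^b
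\ge h^{b+1}\Big(\frac{\ep}{2hb^2}\Big)^b\ge\frac1\ep .
\]
Let $c\ne c'$. The labels $(c,a)$ and $(c',a)$ are both absent from $W_a$ with
probability $(1-2\pi_0)^d\le(1-\pi_0)^{2d}$. So their absences are negatively
correlated, and hence so are their presences. The labels in different sets $W_a$
are independent, which gives $\Pr[E_c\cap E_{c'}]\le\Pr[E_c]\Pr[E_{c'}]$. The
number of events $E_c$ that occur thus has mean $M$ and variance at most $M$. By
Chebyshev's inequality it is zero with probability at most $1/M\le\ep$. The
expected number of teams is at least $(1-\ep)^2n\ge(1-2\ep)n$, and each has
utility $1$ by (C1).\qed
\end{proof}

\section{Online Capacitated Coverage Maximization (\on)}

\subsection{A Balls-and-Bins Model and the Proof of Theorem~\ref{thm:mem}}
\label{sec:mem}
Let $N_i$ be the number of workers sent to task $i$ in $\cI(b,\ep,n)$. If $i$ is
not lucky, then by (C2) its utility is at most $u_b(N_i)$, whichever workers it
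keeps. Lemma~\ref{lem:lucky} gives
\begin{equation}\label{eq:loads}
\ALG\le\sum_{i=1}^n\E[u_b(N_i)]+\ep n .
\end{equation}
It remains to study the following process.

\xhdr{A Balls-and-Bins Model}
There are $n$ bins and $T=bn$ balls. Each ball is adjacent to each bin
independently with probability $\lambda/T$. The router puts each ball into an
adjacent bin or discards it, and earns $\sum_iu_b(N_i)$.

\begin{lemma}\label{lem:pois}
For every $m$-bit algorithm on $\cI(b,\ep,n)$ and every integer $1\le L\le T$,
\[
\frac1n\sum_{i=1}^n\E[u_b(N_i)]\le\kappa_b+\frac{6\lambda^2}{L}+\frac{Lm}{2n}.
\]
\end{lemma}

We first derive the theorem, and prove the lemma in the next subsection.

\begin{proof}[of Theorem~\ref{thm:mem}]
Choose $\ep$ so that $(\kappa_b+3\ep)/(1-2\ep)\le\kappa_b+\gamma$. Let
$L=\lceil6\lambda^2/\ep\rceil$ and $\delta=\ep/L$, and take $\cI(b,\ep,n)$ with
$n\ge L$. If $m\le\delta n$, then \eqref{eq:loads} and Lemma~\ref{lem:pois} give
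$\ALG\le(\kappa_b+3\ep)n$. Lemma~\ref{lem:teams} gives $\OPT\ge(1-2\ep)n$.\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pois}}\label{sec:pois}
We use three standard facts. Entropy $\mathsf H$ and mutual information
$\mathsf I$ are measured with natural logarithms.
\begin{description}
\item[(P1)] (Le Cam~\cite{lecam}.) A sum of independent Bernoulli variables with
means $p_\ell$ is within total variation distance $\sum_\ell p_\ell^2$ of
$\Pois(\sum_\ell p_\ell)$.
\item[(P2)] (Pinsker's inequality; see~\cite{ct}.) If $Z$ is Bernoulli and
$\Sigma$ is discrete, then $\Var(\E[Z\mid\Sigma])\le\mathsf I(Z;\Sigma)/2$.
\item[(P3)] (See~\cite{ct}.) If $Z_1,Z_2,\ldots$ are independent, then
$\sum_\ell\mathsf I(Z_\ell;\Sigma)\le\mathsf H(\Sigma)$.
\end{description}

\begin{proof}
It suffices to prove the bound for each fixed seed. Split the rounds into $L$
consecutive blocks, each of length at most $\lceil T/L\rceil\le2T/L$. Let
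$\Sigma$ be the list of the router's states at the ends of the blocks, so that
$\mathsf H(\Sigma)\le Lm$. Let $Y_{i\ell}$ be the number of arrivals in block
$\ell$ that are adjacent to $i$, and let $X_{i\ell}\le Y_{i\ell}$ be the number
that are sent to $i$. With $p=2\lambda/L$, union bounds give
\begin{equation}\label{eq:Y}
\Pr[Y_{i\ell}\ge1]\le p,\qquad \Pr[Y_{i\ell}\ge2]\le p^2/2 .
\end{equation}

\emph{Step 1: the blocks are independent given $\Sigma$.}
Let $\sigma_0$ be the initial state. The event $\Sigma=(\sigma_1,\ldots,\sigma_L)$
says that, for each $\ell$, the arrivals of block $\ell$ take the router from
$\sigma_{\ell-1}$ to $\sigma_\ell$. It is an intersection of $L$ events, each of
which depends on one block. Conditioning on it therefore keeps the blocks
independent. On this event, $X_{i\ell}$ is a function of block $\ell$ alone.

Define
\[
N_i'=\sum_{\ell}\min(X_{i\ell},1),\qquad
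p_{i\ell}=\Pr[X_{i\ell}\ge1\mid\Sigma],\qquad \mu_i=\sum_\ell p_{i\ell}.
\]
By~\eqref{eq:Y}, $\Pr[N_i\ne N_i']\le Lp^2/2$. Apply (P1) to $N_i'$ conditionally
on $\Sigma$. Since $u_b$ takes values in $[0,1]$, we get
\begin{equation}\label{eq:lecam}
\E[u_b(N_i)]\le\E[\psi_b(\mu_i)]+\sum_{\ell}\E[p_{i\ell}^2]+Lp^2/2 .
\end{equation}

\emph{Step 2: most of the $p_{i\ell}$ are small.}
Let $Z_{i\ell}=\min(Y_{i\ell},1)$. These $nL$ variables are independent, because
they depend on disjoint sets of labels. We have
$p_{i\ell}\le\E[Z_{i\ell}\mid\Sigma]$. So \eqref{eq:Y}, (P2) and (P3) give
\begin{equation}\label{eq:info}
\sum_{i,\ell}\E[p_{i\ell}^2]
\le\sum_{i,\ell}\Big(p^2+\tfrac12\mathsf I(Z_{i\ell};\Sigma)\Big)
\le nLp^2+\frac{Lm}{2}.
\end{equation}

\emph{Step 3: equal means are best.}
The increments of $u_b$ are nonnegative and nonincreasing. Since
$\psi_b'(\mu)=\E[u_b(X+1)-u_b(X)]$ for $X\sim\Pois(\mu)$, the function $\psi_b$
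is nondecreasing and concave. Also
$\sum_i\mu_i\le\E[\sum_iN_i\mid\Sigma]\le bn$. By Jensen's inequality,
$\sum_i\psi_b(\mu_i)\le n\kappa_b$ for every value of $\Sigma$.

Now sum~\eqref{eq:lecam} over $i$, insert~\eqref{eq:info}, and use
$\frac32Lp^2=6\lambda^2/L$.\qed
\end{proof}

\noindent\textbf{Remarks on the memory bound}.
With $n\lceil\log_2(b+1)\rceil$ bits, a router can store all loads and send each
worker to a neighbor that is not full, if she has one. While at least $\ep n$
tasks are not full, it discards a worker with probability at most
$\sfe^{-\ep\lambda/b}$. The number of empty places at the end equals the number
of discarded workers. So in expectation at most
$\ep n+T\sfe^{-\ep\lambda/b}\le2\ep n$ tasks end up not full. By
Lemma~\ref{lem:lucky} and (C2), this router earns at least $(1-3\ep)u_b(b)n$,
while $\OPT\le n$. For $b=3$ we have $u_b(b)=19/27$.

\subsection{Proof of Theorem~\ref{thm:stage}}\label{sec:stage}
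We use the same balls-and-bins model, with the following lemma in place of
Lemma~\ref{lem:pois}.

\begin{lemma}\label{lem:stage}
Let $b\ge16^{4^R}$ and $n\ge25R\lambda^2$. For every $R$-stage algorithm on
$\cI(b,\ep,n)$ and every task $i$, we have $\E|b-N_i|\ge14$.
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:stage}]
Let $d_i=\max(b-N_i,0)$. Since $\sum_i(b-N_i)\ge0$, we have
$\sum_id_i\ge\frac12\sum_i|b-N_i|$. Lemma~\ref{lem:stage} then gives
$\sum_i\E[d_i]\ge7n$. Using $(1-1/b)^{b-1}\ge1/\sfe$,
\[
1-u_b(N_i)=(1-1/b)^{b-d_i}\ge\frac1\sfe\Big(1-\frac1b\Big)\Big(1+\frac{d_i}{b}\Big).
\]
As $(1-1/b)(1+7/b)\ge1+5/b$ for $b\ge7$, inequality~\eqref{eq:loads} and
Lemma~\ref{lem:teams} yield
\[
\frac{\ALG}{\OPT}\le\frac{1-1/\sfe-5/(\sfe b)+\ep}{1-2\ep}.
\]
Since $5/\sfe>1$, this is at most $1-1/\sfe-1/b$ once $\ep$ is small enough in
terms of $b$.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:stage}]
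Fix the seed. For $0\le r\le R$, let $\Delta_r$ be $b$ minus the number of
workers sent to $i$ in the first $r$ stages, and let $D_r=16^{4^{R-r}}$. Then
$\Delta_0\ge D_0$, $D_{r-1}=D_r^4$ and $D_R=16$. We claim that, conditionally on
any history of the first $r-1$ stages with $|\Delta_{r-1}|\ge D_{r-1}$,
\begin{equation}\label{eq:stage}
\Pr\big[|\Delta_r|<D_r\big]\le\frac{2}{\sqrt{\pi}\,D_r}+\frac{\lambda^2}{T}.
\end{equation}
If $\Delta_{r-1}<0$, the probability is zero, because $\Delta_r\le\Delta_{r-1}$.
Otherwise, let $X$ be the number of workers sent to $i$ in stage $r$. The length
and the routing table of the stage are fixed by the history. So $X$ is a sum of
at most $T$ independent Bernoulli variables with means at most $\lambda/T$. By
(P1), it is within distance $\lambda^2/T$ of some $\Pois(\mu)$.

The event $|\Delta_{r-1}-X|<D_r$ confines $X$ to fewer than $2D_r$ integers, each
at least $D_r^4/2$. For any such integer $x$ and any $\mu$, Stirling's bound
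gives
\[
\Pr[\Pois(\mu)=x]\le\frac{\sfe^{-x}x^x}{x!}\le\frac1{\sqrt{2\pi x}}
\le\frac{1}{\sqrt\pi\,D_r^2}.
\]
This proves~\eqref{eq:stage}. Summing over $r$, with $\sum_{r=1}^R1/D_r\le1/15$,
we get
\[
\Pr\big[|b-N_i|<16\big]\le\frac{2}{15\sqrt\pi}+\frac1{25}<\frac18 .
\]
Hence $\E|b-N_i|\ge16\cdot7/8=14$.\qed
\end{proof}

\section{Online Quota-Constrained Coverage Maximization (\onq)}\label{sec:quota}

\subsection{An Instance with Generalists and Specialists}
Let $b\ge5$ and $A=s^*/2\sim0.451$. Start from $\cI(b,1/b,n)$ and call its workers
\emph{generalists}. Call each of the $T=bn$ pairs $(i,a)\in[n]\times[b]$ a
\emph{slot}. For each slot $(i,a)$, add one \emph{specialist} type. It has unit
capacity, is adjacent only to task $i$, and covers a single new feature of its
own, which has weight $A$ for $i$. Group $a$ of task $i$ consists of this
specialist type and all generalist types with position $a$ at $i$. The quotas
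thus say that each slot holds at most one worker.

Arrivals are generated as follows. In each of the $T$ rounds, draw a generalist
as in $\cI(b,1/b,n)$. Then, independently with probability $1/b$, replace her by
the specialist of a uniformly random slot. The resulting arrivals are i.i.d.

\subsection{Proof of Theorem~\ref{thm:quota}}
Define
\[
F(s)=1-\sfe^{-s}+A\big(1-s^2/2\big).
\]
Here $s$ stands for the fraction of slots given to generalists. The term
$1-\sfe^{-s}$ bounds what they cover, and $1-s^2/2$ bounds the fraction of
specialists who find their slot free.

\begin{lemma}\label{lem:qopt}
On this instance, $\OPT\ge(1+A)(1-4/b)n$.
\end{lemma}

\begin{lemma}\label{lem:qalg}
On this instance, every online algorithm has
$\ALG\le\big(\max_{s\in[0,1]}F(s)+3/b\big)n$.
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:quota}]
The function $F$ is concave, and $F'(s^*)=\sfe^{-s^*}-(s^*)^2/2=0$. Its maximum is
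therefore $F(s^*)=(1+A)\rho$. The two lemmas give
$\ALG/\OPT\le(\rho+3/b)/(1-4/b)$, which tends to $\rho$ as $b\to\infty$.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:qopt}]
We exhibit a feasible assignment. Put a specialist in every slot for which one
arrives. For a given slot this happens with probability
\[
1-\Big(1-\frac1{bT}\Big)^T\in\Big[\frac1b-\frac1{2b^2},\ \frac1b\Big].
\]
So specialists contribute at least $A(1-1/(2b))n$ in expectation.

Next, select teams by Lemma~\ref{lem:teams} from the generalists as they were
drawn \emph{before} the replacements. Put each team member in her slot, unless
she was replaced or a specialist arrived for that slot. The replacements are
independent of the teams, so each member is lost with probability at most $2/b$.
By (C1), each remaining member contributes exactly $1/b$. Generalists thus
contribute at least $(1-2/b)^2n\ge(1-4/b)n$ in expectation.\qed
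\end{proof}

\begin{proof}[of Lemma~\ref{lem:qalg}]
Let $G_t$ be the number of generalists assigned in the first $t$ rounds. Put
$G=G_T$ and $s=G/T$, a random variable in $[0,1]$. The two kinds of workers cover
disjoint sets of features, so we bound their contributions separately.

\emph{Generalists.}
The algorithm can be simulated online on $\cI(b,1/b,n)$ by carrying out the
replacements with private randomness. Hence Lemma~\ref{lem:lucky} applies to the
generalists it assigns, and at most $n/b$ tasks are lucky in expectation. Let
$N_i$ be the number of generalists assigned to $i$, so that $\sum_iN_i=sbn$. By
Jensen's inequality and $(1-1/b)^b\ge(1-1/b)/\sfe$,
\[
\sum_{i}\big(1-(1-1/b)^{N_i}\big)\le n\big(1-(1-1/b)^{sb}\big)
\le n\big(1-\sfe^{-s}+1/b\big).
\]
By (C2), the expected contribution of generalists is at most
\begin{equation}\label{eq:gen}
n\,\E[1-\sfe^{-s}]+2n/b .
\end{equation}

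\emph{Specialists.}
At the start of round $t$, at most $T-G_{t-1}$ slots are free. Given the past,
the specialist of a given slot arrives in round $t$ with probability $1/(bT)$.
So the expected contribution of specialists is at most
\[
\frac{A}{bT}\,\E\Big[\sum_{t=1}^T(T-G_{t-1})\Big].
\]
In the $G$ rounds in which a generalist is assigned, $G_{t-1}$ takes the values
$0,1,\ldots,G-1$. Hence $\sum_tG_{t-1}\ge G(G-1)/2$ on every run, and the
expression above is at most
\begin{equation}\label{eq:spec}
\frac{A}{bT}\,\E\Big[T^2-\frac{s^2T^2}{2}+\frac{sT}{2}\Big]
\le An\,\E\big[1-s^2/2\big]+\frac nb .
\end{equation}
Adding \eqref{eq:gen} and~\eqref{eq:spec} gives $\ALG\le n\,\E[F(s)]+3n/b$.\qed
\end{proof}

\section{Conclusions and Future Work}
We have shown that $(19-67/\sfe^3)/27$ is the exact limit of non-adaptive
routing for \on and \ons, that a bounded number of stages cannot guarantee
$1-1/\sfe$ for all capacities, and that quotas rule out $0.594$ for every online
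algorithm. Two questions remain. First, can an unrestricted algorithm attain
$1-1/\sfe$ for \on or \ons? By Theorems~\ref{thm:mem} and~\ref{thm:stage}, it
would need linear memory and an unbounded number of stages. Second, is $\rho$ the
optimal ratio for \onq, and are general matroids harder than partition matroids?

\begin{thebibliography}{99}

\bibitem{xu}
Pan Xu.
Two-sided capacitated submodular maximization in gig platforms.
In \emph{WINE}, 2023. arXiv:2309.09098.

\bibitem{kpv}
Michael Kapralov, Ian Post, and Jan Vondr\'ak.
Online submodular welfare maximization: Greedy is optimal.
In \emph{SODA}, 2013.

\bibitem{uw}
Rajan Udwani and David Wajc.
Paper on online submodular welfare maximization, 2026, Theorem~1.2 and Section~3.
Cited as described in~\cite{abdi} and~\cite{eh}, where it is reference [UW26].

\bibitem{mgs}
Vahideh H. Manshadi, Shayan Oveis Gharan, and Amin Saberi.
Online stochastic matching: Online actions based on offline statistics.
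\emph{Mathematics of Operations Research}, 37(4):559--573, 2012.

\bibitem{yan}
Shuyi Yan.
Edge-weighted online stochastic matching: Beating $1-1/e$.
In \emph{SODA}, pages 4631--4640, 2024.

\bibitem{dssx}
John P. Dickerson, Karthik Abinav Sankararaman, Aravind Srinivasan, and Pan Xu.
Balancing relevance and diversity in online bipartite matching via submodularity.
In \emph{AAAI}, pages 1877--1884, 2019.

\bibitem{feige}
Uriel Feige.
A threshold of $\ln n$ for approximating set cover.
\emph{Journal of the ACM}, 45:634--652, 1998.

\bibitem{abdi}
Hamed Abdi, Kiarash Banihashem, MohammadTaghi Hajiaghayi, Shiva Kintali, and
Danny Mittal.
Optimal submodular secretary and beyond.
arXiv:2611.17292, 2026.

\bibitem{hsy}
Zhiyi Huang, Xinkai Shu, and Shuyi Yan.
The power of multiple choices in online stochastic matching.
In \emph{STOC}, 2022.

\bibitem{csz}
Jos\'e Correa, Raimundo Saona, and Bruno Ziliotto.
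Prophet secretary through blind strategies.
\emph{Mathematical Programming}, 190:483--521, 2021.

\bibitem{agl}
Noga Alon, Ori Gurel-Gurevich, and Eyal Lubetzky.
Choice-memory tradeoff in allocations.
arXiv:0901.4056, 2009.

\bibitem{bm}
Itai Benjamini and Yury Makarychev.
Balanced allocation: Memory performance tradeoffs.
arXiv:0901.1155, 2009.

\bibitem{lpy}
Christoph Lenzen, Merav Parter, and Eylon Yogev.
Parallel balanced allocations: The heavily loaded case.
In \emph{SPAA}, 2019.

\bibitem{eh}
Hossein Esfandiari and MohammadTaghi Hajiaghayi.
Prophet secretary for matroids and XOS valuations: A separation at $1-1/e$ and a
$0.6767$ guarantee for i.i.d.\ weights.
arXiv:2611.06891, 2026.

\bibitem{lecam}
Lucien Le Cam.
An approximation theorem for the Poisson binomial distribution.
\emph{Pacific Journal of Mathematics}, 10(4):1181--1197, 1960.

\bibitem{ct}
Thomas M. Cover and Joy A. Thomas.
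\emph{Elements of Information Theory}. Wiley, second edition, 2006.

\bibitem{gkps}
Rajiv Gandhi, Samir Khuller, Srinivasan Parthasarathy, and Aravind Srinivasan.
Dependent rounding and its applications to approximation algorithms.
\emph{Journal of the ACM}, 53(3):324--360, 2006.

\bibitem{nwf}
George L. Nemhauser, Laurence A. Wolsey, and Marshall L. Fisher.
An analysis of approximations for maximizing submodular set functions I.
\emph{Mathematical Programming}, 14(1):265--294, 1978.

\end{thebibliography}

\appendix
\section{Proof of Corollary~\ref{cor}}\label{app}
We recall Xu's algorithm for \ons~\cite[Section~5]{xu}. Its LP has a variable
$x_{i,S}\ge0$ for each task $i$ and each $S\subseteq\cN_i$ with $|S|\le b_i$.
Writing $y_{ij}=\sum_{S\ni j}x_{i,S}$ and $V_i=\sum_Sx_{i,S}\,g_i(S)$, it
maximizes $\sum_iV_i$ subject to
\[
\sum_Sx_{i,S}\le1,\qquad y_{ij}\le r_j,\qquad \sum_iy_{ij}\le b_jr_j .
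\]
The optimal value is at least $\OPT$~\cite[Lemma~5]{xu}. When a worker of type $j$
arrives, dependent rounding~\cite{gkps} picks at most $b_j$ destinations, which
include $i$ with probability $y_{ij}/r_j$. Each task keeps the first $b_i$ workers
sent to it. This algorithm is non-adaptive. It is defined for all capacities, and
it runs in polynomial time when the task capacities are constant.

The next lemma applies the classical greedy recursion~\cite{nwf} to the sampled
workers.

\begin{lemma}\label{lem:alg}
Under this algorithm, each task $i$ has expected utility at least
$\kappa_{b_i}V_i$.
\end{lemma}
\begin{proof}
Drop the index $i$. In each round, independently, a worker of type $j$ is sent to
the task with probability $y_j/T$, and $\sum_jy_j\le b\le T$. Add dummy workers,
who use capacity and have no value, so that some worker is sent with probability
exactly $b/T$ per round. This can only shrink the set of real workers kept. The
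number $N$ of workers sent is now binomial with parameters $T$ and $b/T$. Given
$N$, their types are i.i.d., and each equals $j$ with probability $y_j/b$.

For any set $B$ of types, submodularity and monotonicity give
\[
\sum_jy_j\big(g(B\cup\{j\})-g(B)\big)
\ge\sum_Sx_S\big(g(B\cup S)-g(B)\big)\ge V-g(B).
\]
Let $B_\ell$ be the set of types in $\ell$ i.i.d.\ draws. The inequality above
implies $V-\E[g(B_{\ell+1})]\le(1-1/b)(V-\E[g(B_\ell)])$. Hence the expected
utility is at least $V\cdot\E[u_b(N)]$.

Finally, let $\phi$ be concave on the nonnegative integers. Then
$\phi(x)\le\phi(0)+x(\phi(1)-\phi(0))$, with equality at $x=0$ and $x=1$. So
replacing one Bernoulli summand of $N$ by an independent Poisson variable of the
same mean cannot increase $\E[u_b(N)]$. Replacing all $T$ summands gives
$\E[u_b(N)]\ge\kappa_b$.\qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor}]
Since \on is a special case of \ons, Theorem~\ref{thm:mem} and
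Lemma~\ref{lem:alg} apply to both models. Together they give the value $\kappa_b$
when all tasks have capacity $b$, and the value $\inf_b\kappa_b$ in general.

Consider a Poisson process of rate $b$ on $[0,1]$, and mark each point
independently with probability $1/b$. Then $\kappa_b$ is the probability that one
of the first $b$ points is marked. Conditioning on the time of the first marked
point gives
\[
\kappa_b=\int_0^1\sfe^{-\zeta}\,\Pr\big[\Pois((b-1)\zeta)\le b-1\big]\,d\zeta .
\]
This is the quantity $H(b-1)$ in~\cite[proof of Lemma~3]{xu}. It is shown there,
by evaluation for $b\le101$ and a tail bound for larger $b$, that its minimum over
the integers $b\ge1$ is attained at $b=3$.\qed
\end{proof}

\end{document}
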